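# MINIMAX RATES FOR PARTIALLY LINEAR MODAL REGRESSION WITH MISSING RESPONSES AND A FLAT PEAK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the coefficient of a binary covariate in a partially linear additive model with responses missing at random. The regression function is defined by modal regression with a Gaussian kernel of fixed bandwidth. The smoothed error density is unimodal and falls from its peak at least like $|t|^{q+1}$, where $q\ge3$ is odd. Overlap is required only on a set of measure bounded below. For any number of additive components and any Hölder order $r$, no estimator converges uniformly faster than $n^{-qr/(2q^2r+q-1)}$. For one component and $1/2<r\le1$, an estimator based on resultants attains this rate without logarithmic loss. The rate $n^{-1/(2q)}$, which is available when the components are known, is unattainable for every finite $r$, even with a constant response probability. For bounded errors, $q$ is determined by zeros of Hermite polynomials.

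2020 Mathematics Subject Classification: 62G08, 62G20, 62C20.

Keywords and phrases: missing response, modal regression, minimax lower bound, oracle property, resultant.

## 1. Introduction

Consider the partially linear additive model

$$Y=X\beta+\sum_{l=1}^d g_l(Z_l)+\varepsilon,\tag{1}$$

where $X\in\{0,1\}$ and $Z\in[0,1]^d$ are always observed and $Y$ may be missing. The coefficient $\beta$ is the target, and the $g_l$ are unknown functions of Hölder order $r$. In modal regression with a fixed bandwidth, the error is centred so that its kernel-smoothed conditional density peaks at zero.

Yao et al. [2] developed this approach as a robust form of local regression. Zhao et al. [3] and Lv et al. [4] proved oracle properties in partially linear models, assuming negative curvature at the peak. Chacón and Fernández Serrano [5] treated location estimation for symmetric unimodal densities. Xia and Wang [1] extended the method to missing responses, and stated root-$n$ normality of the linear part for every $r>1/2$. Their curvature condition places the response indicator inside the kernel. As Section 2 shows, it then holds for every error law once the missing probability exceeds about $0.31$. Their model therefore admits flat peaks, and we ask how well $\beta$ can be estimated there.

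Flatness is known to slow estimation when there is no nuisance regression function. Rotnitzky et al. [6] studied singular information, and Arias-Castro et al. [7] studied modes of densities. Nuisance functions have mainly been studied in mean regression. Yu et al. [8] considered partially linear additive models, and Hu and Simchi-Levi [9] gave structure-agnostic bounds for partially linear models. In the problems of Robins et al. [10] and Kennedy et al. [11], the oracle rate is recovered above a finite smoothness threshold.

We show that with a flat peak there is no such threshold. For one component with $1/2<r\le1$, under a weak overlap condition, we also find the exact rate. For a quartic peak and a Lipschitz component it is $n^{-3/20}$, whereas $n^{-1/6}$ is attainable if the component is known. We know of no earlier minimax result for this problem.

Several tools are borrowed. The lower bounds use moment matching [12], the second moment method [13], and the removal of observations from the regions where a bump function varies [11]. Gauss quadrature is used for Gaussian mixtures in [14]. Bias correction by Taylor expansion around a pilot estimator is described in [15], and the passage from tests to an estimator follows Le Cam and Birgé. The new ingredient is a local resultant, which compares two modes without estimating either one accurately.

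## 2. Modal Regression with a Flat Peak

We observe $n$ independent copies of $(X,Z,\delta,\delta Y)$. The response indicator $\delta$ is independent of $Y$ given $(X,Z)$, and $\pi(x,z)=P(\delta=1\mid X=x,Z=z)$. Let $\phi$ be the standard normal density and $\phi_h(t)=h^{-1}\phi(t/h)$.

Condition (C-5) of [1] requires $F(x,z,h)=E\{\phi_h''(\delta\varepsilon)\mid x,z\}$ to be negative. Since $\max\phi''=2e^{-3/2}\phi(0)$,

$$F=\pi E\{\phi_h''(\varepsilon)\mid x,z\}+(1-\pi)\phi_h''(0)\le h^{-3}\phi(0)\{2e^{-3/2}\pi-(1-\pi)\}.\tag{2}$$

Whatever the error law, $F$ is negative for $\pi\le0.69$, and $F\le-h^{-3}/10$ for $\pi\le1/2$. The term $(1-\pi)\phi_h''(0)$ comes from missing responses and carries no information about $\beta$.

From now on we rescale $Y$ so that $h=1$. For a finite signed measure $P$, put

$$u_P(t)=\int\phi(t-y)P(dy),\qquad f_P(t)=-u_P'(t)=\int(t-y)\phi(t-y)P(dy).$$

Both functions are entire. The constants $c,C>0$ below do not depend on $n$ or on the law of the data, and may change from line to line.

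## 3. Theoretical Properties

Fix an odd integer $q\ge3$ and constants $r,L,c_0>0$. Let $\mathcal P$ be the class of laws satisfying (1), missingness at random, and the following conditions.

**(A-1)** $|\beta|\le L$. With $k=\lceil r\rceil-1$, the derivatives of each $g_l$ of orders $0,\dots,k$ are bounded by $L$, and $g_l^{(k)}$ is $(r-k)$-Hölder with constant $L$.

**(A-2)** The measures $P(Z\in\cdot\,,X=x,\delta=1)$, $x=0,1$, have densities that are both at least $c_0$ on a common set of Lebesgue measure at least $c_0$.

**(A-3)** For every $(x,z)$, the function $u(t)=E\{\phi(t-\varepsilon)\mid x,z\}$ is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$.

**(A-4)** For every $(x,z)$, $u(0)-u(t)\ge c_0|t|^{q+1}$ for $|t|\le1$.

With $q=1$, (A-4) would give the usual curvature bound. The error law may otherwise depend freely on $(x,z)$. Define

$$\rho_n=n^{-qr/(2q^2r+q-1)}.$$

**Theorem 3.1.** *Let $d\ge1$ and $r>0$, and let $c_0$ be smaller than a constant depending only on $q$. There is $c>0$ such that, for all large $n$,*

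(i) $\displaystyle\inf_{\hat\beta}\sup_{\mathcal P}P(|\hat\beta-\beta|\ge c\rho_n)\ge1/3$,

(ii) $\displaystyle\inf_{\hat\beta}\sup_{\mathcal P:\ \pi\equiv1/2}P\big(|\hat\beta-\beta|\ge cn^{-2r/(4qr+1)}\big)\ge1/3$.

*Both bounds persist under all of the following restrictions: $Z$ is uniform; $X$ is an independent fair coin; $\pi\le1/2$ is continuous and known, though dependent on $n$ in* (i)*; the error law is weakly continuous in $z$; and $E(\varepsilon\mid X,Z)=0$.*

Suppose $r>1/2$, and add an intercept to the linear part so that the $g_l$ can be centred. By (2), the restricted laws then satisfy the conditions that [1] places on the data, namely (C-1)–(C-3), (C-5) and (C-6), with $F\le-h^{-3}/10$. The rates for $\beta$ in Theorems 3.1 and 3.3 of [1] are stated for a fixed law. They cannot be made uniform by any estimator.

The proof shows that $\beta=0$ cannot be distinguished consistently from a value of the stated order, so the bounds also limit variable selection. The mean-zero restriction does not help because, as in [1], no moment bound is imposed on the errors.

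**Theorem 3.2.** (i) *Let $d=1$ and $1/2<r\le1$. For every $t\ge1$, the estimator of Section 4 satisfies*

$$\limsup_{n\to\infty}\sup_{\mathcal P}P(|\hat\beta-\beta|>t\rho_n)\le Ct^{-2q^2}.$$

(ii) *For any $d$ and $r$, if the $g_l$ are known, then $\beta$ can be estimated with error $O_p(n^{-1/(2q)})$ uniformly over $\mathcal P$.*

Thus $\rho_n$ is the minimax rate when $d=1$, $1/2<r\le1$ and $c_0$ is small. For every $r$, both lower bounds in Theorem 3.1 are polynomially larger than $n^{-1/(2q)}$. We do not determine the exact rate for $d\ge2$, for $r>1$, or within the subclass $\pi\equiv1/2$.

For bounded errors, (A-4) need not be assumed. Let $\xi_m$ be the largest zero of $He_m$, the Hermite polynomial of degree $m$ for the weight $\phi$.

**Theorem 3.3.** *Let $d=1$, $1/2<r\le1$, $c_0\le1/4$, $m\ge2$ and $\xi_m<M<\xi_{m+1}$. Consider the laws satisfying* (A-1)–(A-3) *and $|\varepsilon|\le M$, with no condition on the mean of $\varepsilon$. Over this class the minimax rate for $\beta$, in the sense of Theorems 3.1*(i) *and 3.2*(i)*, is $\rho_n$ with $q=2m-1$.*

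## 4. Algorithm and Selection of Tuning Parameters

### 4.1. Algorithm

Let $d=1$. The parameters $K,N,\sigma,\eta,a_j$ and $j^*$ are specified in Section 4.2. Let $\mathcal H$ be the complex Hilbert space of pairs of square-integrable analytic functions on the disc $|t|<3L+4$. Up to a constant, its norm dominates the supremum norm on $|t|\le3L+3$.

**Step 1 (bins).** Divide $[0,1]$ into $K$ equal bins. Keep a bin if it contains at least $(q+1)N$ complete cases for each value of $X$. For each value, split the first $(q+1)N$ of them into groups $0,\dots,q$ of size $N$. Let $\hat f^{(i)}_x$ be $f_P$ for the empirical law $P$ of the responses in group $i$ with $X=x$. Put $\hat f^{(i)}=(\hat f^{(i)}_0,\hat f^{(i)}_1)\in\mathcal H$.

**Step 2 (local resultant).** In each kept bin, let $\tilde\theta_x$ maximize over $[-2L,2L]$ the smoothed empirical density of group $0$ with $X=x$. Among the complex discs with centre $\tilde\theta_0$ and radius in $[\eta,2\eta]$, choose $D$ to maximize $\min_{\partial D}|\hat f_0^{(0)}|$. For an interval $I\subset[-L-1,L+1]$ and $v=(v_0,v_1)\in\mathcal H$, define

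$$R_I(v)=\frac1{|I|}\int_I\ \prod_{\zeta\in D:\ v_0(\zeta)=0}v_1(\zeta+b)\,db,\tag{3}$$

where zeros are counted with multiplicity. The product is a polynomial in the power sums

$$\sum_\zeta v_1(\zeta+b)^k=\frac1{2\pi i}\oint_{\partial D}v_1(t+b)^k\frac{v_0'(t)}{v_0(t)}\,dt.$$

Hence $R_I$ is holomorphic wherever $v_0$ has no zero on $\partial D$. In particular, it is holomorphic near $\hat f^{(0)}$.

**Step 3 (bias correction).** Write $R_I(\hat f^{(0)}+v)=\sum_{j\ge0}\Lambda_j(v,\dots,v)$, with symmetric $j$-linear forms $\Lambda_j$. Compute the real number

$$T(I)=\frac{\sum_{j=0}^q\Lambda_j(\hat f^{(1)}-\hat f^{(0)},\dots,\hat f^{(j)}-\hat f^{(0)})}{\sigma^q+\sum_{j=0}^q\sigma^j\|\Lambda_j\|}.\tag{4}$$

Let $S(I)$ be the sum of $T(I)$ over the kept bins.

**Step 4 (inversion).** For $b\in[-L,L]$, consider the intervals $I=[ia_j,(i+1)a_j]$, $i\in\mathbb Z$, with $a_j\le\operatorname{dist}(b,I)\le8a_j$. Say that $b$ *passes level $j$* if $S(I)>0$ for all such intervals to its right and $S(I)<0$ for all such intervals to its left.

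Let $\tilde\beta=\tilde\theta_1-\tilde\theta_0$ in the first kept bin. Among the $b$ with $|b-\tilde\beta|\le\eta/10$, choose $\hat\beta$ to pass the longest run of levels $j^*,j^*-1,\dots$. If there is no kept bin or no candidate, put $\hat\beta=0$.

### 4.2. Selection of tuning parameters

Take

$$K=\big\lceil n^{q/(2q^2r+q-1)}\big\rceil,\quad N=\Big\lfloor\frac{c_0^2n}{4(q+1)K}\Big\rfloor,\quad\sigma=N^{-1/2},\quad\omega=LK^{-r},\quad a_j=2^{j+2}\omega.$$

The constant $\eta\in(0,1/8)$ is fixed in the proof of Theorem 3.2. The levels are $0\le j\le j^*$, where $j^*$ is the largest $j$ with $a_j\le\eta/20$. For $r>1/2$ we have $K^2/n\to0$, and

$$K^{-r}\asymp\rho_n,\qquad(\omega^q/\sigma)^{2q}\asymp K^{-1},\qquad\sigma=o(K^{-1/2}).\tag{5}$$

The estimator uses $q,r,L$ and $c_0$. Its purpose is to show that the lower bound is attained.

## 5. Least Favourable Examples

Let $m=(q+1)/2$. Let $Q$ be the $m$-point Gauss–Hermite quadrature law for $\phi$, and define a probability law by $P_*(dy)\propto e^{y^2/2}Q(dy)$. For $q=3$, it is uniform on $\{-1,1\}$. Write $f_*=f_{P_*}$.

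**Lemma 5.1.** *The function $f_*$ is odd and is positive on $(0,\infty)$. Near zero, $f_*(t)=c_*t^q+O(t^{q+2})$ with $c_*>0$.*

Let $\Delta_y$ denote the point mass at $y$. Let $\nu$ be the multiple of $\Delta_{\xi_m}-\Delta_{-\xi_m}$ for which $f_\nu(0)=-c_*$. For bounded $\alpha$ and small $A>0$, define probability laws

$$P_{x,\alpha}=(1-w_x)P_*+w_x\Delta_0+\alpha A^q\nu,\qquad w_x=(1+x)c_*A^{q-1}/\phi(0).$$

Let $\alpha_x(s)$ be the value of $\alpha$ for which $f_{P_{x,\alpha}}(As)=0$, that is,

$$\alpha_x(s)=-\frac{(1-w_x)f_*(As)+w_xAs\,\phi(As)}{A^qf_\nu(As)}.$$

By Lemma 5.1, this function extends analytically in $(A,s)$ to $A=0$, where

$$\alpha_x(s)=s^q+(1+x)s.\tag{6}$$

**Lemma 5.2.** *Let $A$ be small, $|s|\le3$ and $Y\sim P_{x,\alpha_x(s)}$. Then $\varepsilon=Y-As$ satisfies* (A-3) *and* (A-4)*, with a constant depending only on $q$. Moreover, $|\varepsilon|\le\xi_m+3A$ and $E\varepsilon=O(A)$.*

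The response laws are linear in $(\alpha_0,\alpha_1)$. As the nuisance value $s$ varies, (6) traces a plane curve of degree $q$, and a nonzero $\beta$ displaces this curve. We shall see that moments of order below $q$ cannot detect a small displacement, while the resultant can. Table 5.1 lists the first three cases.

**Table 5.1.** Rates for bounded errors with $d=1$ and $r=1$

| Range of $M$ (rounded) | $q$ | Attainable with $g_1$ known | Minimax with $g_1$ unknown |
|---|---|---|---|
| $(1,\ 1.732)$ | 3 | $n^{-1/6}$ | $n^{-3/20}$ |
| $(1.732,\ 2.334)$ | 5 | $n^{-1/10}$ | $n^{-5/54}$ |
| $(2.334,\ 2.857)$ | 7 | $n^{-1/14}$ | $n^{-7/104}$ |

## 6. Proof of Theorems

**Proof of Lemma 5.1.** On $\mathbb R^m$, let $Ve_1=0$ and $Ve_k=\sqrt{k-1}\,e_{k-1}$ for $k\ge2$. Put $W=V+V^T$. The law $Q$ is symmetric, has positive mass at each zero of $He_m$, and is the spectral measure of $W$ at $e_1$ [16]. Its moment generating function is therefore $\mu(t)=e_1^Te^{tW}e_1$. Since $u_{P_*}$ is a positive multiple of $\phi\mu$, the function $f_*$ is a positive multiple of $\phi(t)\{t\mu(t)-\mu'(t)\}$.

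The commutator $VW-WV$ equals $\mathrm{Id}-me_me_m^T$. Using $Ve_1=0$, we get

$$\mu'(t)=e_1^T(Ve^{tW}-e^{tW}V)e_1=\int_0^te_1^Te^{sW}(VW-WV)e^{(t-s)W}e_1\,ds.$$

With $\gamma(s)=e_m^Te^{sW}e_1$, this gives

$$t\mu(t)-\mu'(t)=m\int_0^t\gamma(s)\gamma(t-s)\,ds.$$

The Taylor coefficients of $\gamma$ are nonnegative, and the first nonzero one has degree $m-1$. The integral is thus positive for $t>0$ and vanishes to exact order $2m-1=q$. Oddness follows from symmetry. $\square$

**Proof of Lemma 5.2.** Write $f$ for $f_{P_{x,\alpha_x(s)}}$. There is a fixed $t_1>0$ such that, for $|t|\le t_1$ and small $A$,

$$f'(t)\ge ct^{q-1}+cA^{q-1}-CA^q\ge ct^{q-1}.$$

Since $f(As)=0$ and $q$ is odd, on this interval $f(t)$ has the sign of $t-As$, and $|f(t)|\ge c|t-As|^q$.

For $|t|\ge t_1$ we have $|f_\nu|\le C|f_*|$. For $|t|\le\xi_m$ this follows from continuity. For $|t|>\xi_m$, all atoms of $P_*$, including $\pm\xi_m$, contribute to $f_*$ with the same sign. Since $t\phi(t)$ also has the sign of $f_*$, we obtain $f/f_*\ge1/2$ for $|t|\ge t_1$.

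So $f$ has the sign of $t-As$ everywhere, and $|f(t)|\ge c|t-As|^q$ whenever $|t-As|\le1$. Integration gives (A-3) and (A-4). The last two claims follow from the definition of $P_{x,\alpha}$. $\square$

**Proof of Theorem 3.1.** Let $Z$ be uniform and $X$ an independent fair coin. Put $g_2=\dots=g_d=0$, and write $g=g_1$ and $z=z_1$. Given $(x,z)$, let

$$Y\sim P_{x,\alpha_x(s)},\qquad s=\{x\beta+g(z)\}/A.\tag{7}$$

We compare $\beta=0$ with $\beta=\tau A$, where $\tau\in(0,1)$ is a small constant, and we put a prior on $g$ under each hypothesis.

In both parts, $A=\kappa K^{-r}$ and $g(z)=AG(Kz)$, where $|G|\le2$ and each derivative of $G$ is bounded uniformly in $n$. For small $\kappa$, (A-1) holds. Lemma 5.2 gives (A-3) and (A-4).

(i) Let $K$ be as in Section 4.2. Consider the $J=q(q+1)/2$ functions

$$s\mapsto\alpha_0(s)^i\alpha_1(s+\tau)^j,\qquad i,j\ge0,\quad i+j\le q-1.$$

At $A=\tau=0$, by (6), they span the same space as the monomials $s^{qi+j}$ with $i+j\le q-1$. These exponents are distinct, so the functions are linearly independent. We can therefore choose $s_1,\dots,s_J\in[-1,1]$ such that the matrix $\Gamma(A,\tau)$ of their values, with one column for each point, is invertible at $(0,0)$.

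Let $p^0$ be the uniform probability vector, and put

$$p^1=\Gamma(A,\tau)^{-1}\Gamma(A,0)p^0.$$

For a small fixed $\tau$ and all small $A$, the entries of $p^1$ are positive. They sum to one because of the row $i=j=0$. Thus $(\alpha_0(s),\alpha_1(s))$ under $p^0$ and $(\alpha_0(s),\alpha_1(s+\tau))$ under $p^1$ have the same moments of total order at most $q-1$.

Take a smooth function $0\le\psi\le1$, supported in $(0,1)$ and equal to one on $[1/8,7/8]$. Put

$$g(z)=A\sum_{k=0}^{K-1}S_k\psi(Kz-k).$$

The $S_k$ are independent, with law $p^0$ when $\beta=0$ and law $p^1$ when $\beta=\tau A$. Let $\pi\le1/2$ be continuous, equal to $1/2$ on the middle half of each bin, and zero outside its middle three quarters. Then (A-2) holds for $c_0\le1/4$, and $g=AS_k$ at every complete case in bin $k$.

Condition on all $(X_i,Z_i,\delta_i)$, whose law is the same under both hypotheses. The bins are then independent. Suppose that bin $k$ has $N_k$ complete cases. As reference law for their responses, use the law with $\beta=0$ and $S_k=s_1$. Relative to it, the null mixture has density at least $1/J$.

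Each component of either mixture has a density that is a product of factors

$$1+\{\alpha-\alpha_x(s_1)\}A^q\ell_x(Y_i),\qquad\ell_x=d\nu/dP_{x,\alpha_x(s_1)}.$$

The $\ell_x$ are uniformly bounded and have mean zero under the reference law. Expand the product. Terms indexed by different subsets of the observations are orthogonal. For a subset of size $j$, the coefficients in the two mixtures agree if $j<q$, and otherwise differ by at most $2(CA^q)^j$. The chi-square divergence between the mixtures in this bin is therefore at most

$$4J\sum_{j\ge q}\binom{N_k}{j}(CA^{2q})^j.$$

Now $E\binom{N_k}{j}\le(n/K)^j/j!$ and $nA^{2q}/K\le\kappa^{2q}K^{-1/q}$. Summing over the bins bounds the Kullback–Leibler divergence between the full mixtures by

$$CK(nA^{2q}/K)^q\le C\kappa^{2q^2}.$$

For small $\kappa$, their total variation distance is at most $1/4$.

(ii) Now take $K=\lceil n^{2/(4qr+1)}\rceil$ and $\pi\equiv1/2$. Let $G_0$ be the sine function of period one, and let $G_1=G_0+b_1+b_2G_0^2$. For $U$ uniform on $[0,1]$, we require

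$$E\alpha_x\{G_1(U)+\tau x\}=E\alpha_x\{G_0(U)\}=:\bar\alpha_x,\qquad x=0,1.\tag{8}$$

These equations hold at $A=\tau=b_1=b_2=0$. By (6), their Jacobian determinant in $(b_1,b_2)$ at that point is

$$-q\operatorname{Cov}\{G_0(U)^{q-1},G_0(U)^2\}\ne0.$$

The implicit function theorem gives a small solution $(b_1,b_2)$ for a small fixed $\tau$ and all small $A$.

Take a new smooth function $\psi$, supported in $(-1,2)$ and equal to one on $[0,1]$. With independent uniform variables $U_k$, put

$$\Theta(z)=\sum_{k=-1}^KU_k\psi(Kz-k).$$

At each $z$, one of the $U_k$ has coefficient one, so $\Theta(z)$ is uniform modulo one. Use $g=AG_0(\Theta)$ when $\beta=0$, and $g=AG_1(\Theta)$ when $\beta=\tau A$.

We compare each mixture with the law under which $Y\sim P_{x,\bar\alpha_x}$. Let $\tilde\alpha_x(z)$ be the value of $\alpha_x(s)-\bar\alpha_x$ in (7). By (8), it has prior mean zero. The chi-square divergence is $E(1+B)^n-1$, where

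$$B=\frac{A^{2q}}4\sum_{x=0}^1\int\Big(\frac{d\nu}{dP_{x,\bar\alpha_x}}\Big)^2dP_{x,\bar\alpha_x}\int_0^1\tilde\alpha_x(z)\tilde\alpha_x^\dagger(z)\,dz$$

and $\tilde\alpha^\dagger$ is an independent copy of $\tilde\alpha$.

The contribution of each bin to $B$ is centred and is bounded by $CA^{2q}/K$. Contributions of bins with congruent indices modulo three are independent. Hölder's inequality and Hoeffding's lemma give

$$E(1+B)^n\le Ee^{nB}\le\exp(Cn^2A^{4q}/K)\le\exp(C\kappa^{4q}).$$

For small $\kappa$, the two mixtures are again within total variation distance $1/4$.

It remains, in both parts, to give the errors mean zero. Consider the exponential law with mean $\lambda\ge2$. Its smoothed density $u$ is log-concave and satisfies $u'=(\phi-u)/\lambda$. At its mode $t_\lambda$,

$$\phi(t_\lambda)=u(t_\lambda)\ge u(1)\ge c/\lambda,$$

so $t_\lambda=O(\sqrt{\log\lambda})$. Shifting by $-t_\lambda$ and taking $\lambda$ large gives a law $H^+$ that satisfies (A-3) and has mean at least $n^2$. Let $H^-$ be its reflection.

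Each error law $P$ used above has mean $O(A)$. Hence there is $w\in[0,1]$ for which

$$(1-n^{-2})P+n^{-2}\{wH^++(1-w)H^-\}$$

has mean zero. This replacement preserves (A-3) and continuity in $z$, and preserves (A-4) with half the constant. It changes each sample law by at most $1/n$ in total variation.

The final mixtures are therefore within distance $1/3$ for large $n$, so the two error probabilities of any test sum to at least $2/3$. It follows that every estimator errs by at least $\tau A/2$ with probability at least $1/3$ under some law in the class. $\square$

**Proof of Theorem 3.2.** (i) By (A-2), at least $c_0K/2$ bins have complete-case probability at least $c_0^2/(2K)$ for both values of $X$. By Chernoff's inequality, all these bins are kept with probability tending to one. We condition on the bin, $X$ and $\delta$ of every observation, and assume that at least $c_0K/2$ bins are kept.

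Fix a kept bin with centre $z_0$, and put $\theta_x=x\beta+g_1(z_0)$. The observed responses with $X=x$ are independent with a common law $P_x$. By missingness at random, $P_x$ is a mixture of laws satisfying (A-3) and (A-4) about points of $[\theta_x-\omega,\theta_x+\omega]$. Write $u_x=u_{P_x}$, $f_x=f_{P_x}$ and $f=(f_0,f_1)$. Then

$$f_x\le0\ \text{ on }(-\infty,\theta_x-\omega],\qquad f_x\ge0\ \text{ on }[\theta_x+\omega,\infty).\tag{9}$$

Since $|\phi'|\le1/4$, we also have

$$u_x(\theta_x)-u_x(\theta_x+t)\ge c_0\min(|t|,1)^{q+1}-\omega.\tag{10}$$

*Zeros of $f_x$.* On the complex disc $|t-\theta_x|\le1$ we have $|f_x|\le C$. For fixed $s\in(0,1]$ and large $n$, (10) gives

$$\max_{|t-\theta_x|\le s}|f_x(t)|\ge c_0s^q/2.\tag{11}$$

Suppose that $f_x$ had $q+1$ zeros in $|t-\theta_x|<4\eta$. Dividing them out and applying the maximum principle would give $|f_x|\le C(16\eta)^{q+1}$ on that disc. Fix $\eta$ so small that this contradicts (11) with $s=4\eta$. The disc then contains at most $q$ zeros, which we call $\zeta_{xj}$.

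The quotient $f_x/\prod_j(t-\zeta_{xj})$ is bounded by a constant and has no zero in this disc. By (11), its modulus is at least $c$ somewhere in $|t-\theta_x|\le\eta$. Harnack's inequality, applied to a constant minus the logarithm of this modulus, gives

$$c\prod_j|t-\zeta_{xj}|\le|f_x(t)|\le C\prod_j|t-\zeta_{xj}|,\qquad|t-\theta_x|\le3\eta.\tag{12}$$

*The pilot.* Each $\hat f^{(i)}$ is an average of $N$ independent, uniformly bounded vectors in $\mathcal H$ with mean $f$. The variance formula and the bounded differences inequality give

$$E\|\hat f^{(i)}-f\|^k\le C_k\sigma^k,\qquad k\ge1.\tag{13}$$

In particular, the event $\Omega=\{\|\hat f^{(0)}-f\|\le\sigma^{1/2}\}$ has probability $1-O(\sigma^2)$. On $\Omega$, (10) gives $|\tilde\theta_x-\theta_x|\le\eta/20$ for large $n$.

One of the circles allowed in Step 2 stays at distance at least $\eta/(2q+2)$ from all the $\zeta_{0j}$. By (12) and the choice of $D$, it follows that $|f_0|\ge c$ on $\partial D$. By Rouché's theorem, there is a constant $s_0>0$ such that $R_I$ is holomorphic and bounded by $C$ on $\|v-f\|\le2s_0$.

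Fix an interval $I$ of length $a\in[4\omega,\eta/20]$ with $a\le\operatorname{dist}(\beta,I)\le8a$. Put $e=1$ if $I$ lies to the right of $\beta$, and $e=-1$ otherwise. The next three steps take place on $\Omega$.

*Sign of the resultant.* Let $b\in I$, and consider the product in (3) at $v=f$. Nonreal zeros of $f_0$ occur in conjugate pairs, and each pair contributes a nonnegative factor. By (9), real zeros outside $[\theta_0-\omega,\theta_0+\omega]$ have even multiplicity.

The zeros inside this interval all belong to $D$. Their total multiplicity is odd, because $f_0$ changes sign across the interval. At each of them $ef_1(\zeta+b)\ge0$, by (9) and $a\ge4\omega$. Thus $e$ times the product is nonnegative for every $b\in I$.

*Size of the resultant.* Fix $b_0\in I$ and put

$$\Pi=\prod_{i:\ \zeta_{0i}\in D}\ \prod_j\big(|\zeta_{0i}+b_0-\zeta_{1j}|+a\big).$$

For $t\in D$ and $b\in I$ we have $|t+b-\theta_1|\le3\eta$, so (12) applies to $f_1(t+b)$. There are at most $q^2$ distances $|\zeta_{0i}+b-\zeta_{1j}|$. On at least half of $I$, all of them are at least $a/(4q^2)$, and each is then at least a constant times the corresponding factor of $\Pi$. The integrand has constant sign, so

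$$eR_I(f)\ge c\Pi.\tag{14}$$

*Growth under perturbation.* Define

$$\bar R(s)=\sup_{\|v-f\|\le s}|R_I(v)|.$$

Let $\|v-f\|\le c_1a^q$, where $c_1$ is a small constant, and deform $f_0$ linearly into $v_0$. No zero crosses $\partial D$. By (12), the zeros in $D$ stay in the union of the discs of radius $a$ about the $\zeta_{0j}$, so each moves by at most $2qa$. If $\zeta_{0i}$ moves to $\zeta$, then for $b\in I$,

$$|v_1(\zeta+b)|\le C\prod_j\big(|\zeta_{0i}+b_0-\zeta_{1j}|+a\big)+Ca^q.$$

The product has at most $q$ factors, each at least $a$, so it absorbs the last term. Together with (14), this gives

$$\bar R(c_1a^q)\le C\Pi\le CeR_I(f).\tag{15}$$

We next extend this bound to the noise level $\sigma$. Adding a complex constant to $f_1$ turns $R_I$ into a monic polynomial in that constant, of degree at most $q$. Hence

$$\bar R(s)\ge cs^q,\qquad0<s\le s_0.\tag{16}$$

Hadamard's three-circles theorem, applied on each complex line through $f$, shows that $\log\bar R(s)$ is convex in $\log s$.

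By (13), choose $C_1>1$ such that $\|\hat f^{(0)}-f\|\le(C_1-1)\sigma$ with probability at least $1/2$. By (16) and $\bar R(s_0)\le C$, the chord of $\log\bar R$ between $s=C_1\sigma$ and $s=s_0$ has slope at most $q+C/\log n$. If $c_1a^q<C_1\sigma$, convexity gives the same bound for the chord between these two points. Since $\log(\sigma/a^q)\le C\log n$, we obtain

$$\bar R(C_1\sigma)\le C(\sigma/a^q)^q\,\bar R(c_1a^q).$$

If $c_1a^q\ge C_1\sigma$, we use the monotonicity of $\bar R$ instead. In both cases, (15) and (16) yield

$$eR_I(f)\ge c\min(1,a^q/\sigma)^q\,\{\sigma^q+\bar R(C_1\sigma)\}.\tag{17}$$

*Mean and variance of $T(I)$.* By (4), it is always true that

$$|T(I)|\le\prod_{i=1}^q\big(1+\|\hat f^{(i)}-\hat f^{(0)}\|/\sigma\big).$$

Thus $ET(I)^2\le C$ by (13), and $\Omega^c$ contributes $O(\sigma)$ to $ET(I)$.

Given group $0$, the mean of the numerator in (4) is the Taylor polynomial of degree $q$ evaluated at $f$. On $\Omega$, it equals $R_I(f)+O(\|\hat f^{(0)}-f\|^{q+1})$. The denominator is at least $\sigma^q$, so the remainder also contributes $O(\sigma)$.

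On $\Omega$ we have $eR_I(f)\ge0$. On the smaller event $\|\hat f^{(0)}-f\|\le(C_1-1)\sigma$, Cauchy's estimates and polarization bound the denominator by $\sigma^q+C\bar R(C_1\sigma)$. Therefore (17) gives

$$eET(I)\ge c\min(1,a^q/\sigma)^q-C\sigma.$$

For $a=a_j$, (5) shows that the right side is at least $c\min(1,2^{q^2j}K^{-1/2})$. The bins are independent, so Chebyshev's inequality gives

$$P\{eS(I)\le0\}\le C(4^{-q^2j}+K^{-1}).$$

*Conclusion.* Whether $\beta$ passes a level depends on a bounded number of intervals, and there are $O(\log n)$ levels. Fix $j$. With probability at least $1-C4^{-q^2j}-o(1)$, the true $\beta$ is a candidate in Step 4 and passes every level from $j$ to $j^*$. On this event $\hat\beta$ passes these levels too, and $|\hat\beta-\beta|\le\eta/5<8a_{j^*}$.

Suppose that $|\hat\beta-\beta|\ge4a_j$. Then $4a_k\le|\hat\beta-\beta|<8a_k$ for some $k\in[j,j^*]$. Some grid interval $I$ of length $a_k$ lies between the two points, at a distance in $[a_k,8a_k]$ from each. The two points require opposite signs of $S(I)$, which is impossible. Hence $|\hat\beta-\beta|<4a_j\le C2^j\rho_n$, and (i) follows.

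(ii) With probability tending to one, there are at least $cn$ complete cases with $X=1$. Let $\hat\beta$ maximize over $[-L,L]$ the smoothed empirical density of their values $Y-\sum_lg_l(Z_l)$. Conditions (A-3) and (A-4) are preserved under mixing. As in (13), the derivative of this density is estimated uniformly on $[-L,L]$ with error $O_p(n^{-1/2})$. Comparing the values at $\hat\beta$ and $\beta$ gives

$$c_0\min(|\hat\beta-\beta|,1)^{q+1}\le|\hat\beta-\beta|\,O_p(n^{-1/2}),$$

which proves (ii). $\square$

**Proof of Theorem 3.3.** Before the correction of the mean, the errors in the proof of Theorem 3.1(i) are bounded by $\xi_m+3A$, which is less than $M$ for large $n$. This proves the lower bound. For the upper bound, it suffices to derive (A-4) with $q+1=2m$ and some uniform constant.

Let $P$ be a law on $[-M,M]$ satisfying (A-3), and write $u=u_P$. Suppose that $u^{(j)}(0)=0$ for $1\le j\le2m$. Since zero is a maximum, $u^{(2m+1)}(0)=0$ as well. For the probability law $\tilde P(dy)\propto e^{-y^2/2}P(dy)$, we then have

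$$\int e^{ty}\tilde P(dy)=e^{t^2/2}u(t)/u(0)=e^{t^2/2}+O(t^{2m+2}).$$

So $\tilde P$ has the standard normal moments up to order $2m+1$.

Put $p(y)=He_{m+1}(y)/(y-\xi_{m+1})$, a polynomial of degree $m$. The moment identities and the orthogonality of $He_{m+1}$ to $p$ give

$$\int(y-\xi_{m+1})p(y)^2\,\tilde P(dy)=0,\qquad\int p(y)^2\,\tilde P(dy)>0.$$

This is impossible, because $y\le M<\xi_{m+1}$ on the support of $\tilde P$.

The laws on $[-M,M]$ satisfying (A-3) form a weakly compact set. Hence $\sum_{j=1}^{2m}|u^{(j)}(0)|\ge c$ uniformly over them. Monotonicity, Taylor's formula and the equivalence of norms on polynomials of degree at most $2m$ give, for $|t|\le1$,

$$u(0)-u(t)=\sup_{0\le s\le1}|u(st)-u(0)|\ge c|t|^{2m}-C|t|^{2m+1}.$$

This proves (A-4) for small $|t|$. By (A-3) it extends to $|t|\le1$ with a smaller constant, and Theorem 3.2(i) completes the proof. $\square$
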